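\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Dom}{\mathbf{Dom}}
\newcommand{\Facts}{\mathbf{Facts}}
\newcommand{\adom}{\mathbf{adom}}
\newcommand{\BMA}{\mathbf{BMA}_{\mathit{min}}^{Q}}
\newcommand{\Eval}{\mathbf{Eval}^{Q}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tup}[1]{\overline{#1}}
\newcommand{\each}[1]{[\![#1]\!]}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\df}{\mathrel{{:}{-}}}
\newcommand{\NP}{\mathbf{NP}}

\title{A Dichotomy for Approximating\\ Batch Missing Answer Repairs in Positive Datalog}
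\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of turning a whole set of missing tuples into answers of a fixed query by inserting as few facts as possible, where any fact may be inserted at unit cost. We prove a dichotomy for every datalog program without negation or inequalities, and more generally for every polynomial-time query that is closed under homomorphisms. Either a randomized polynomial-time algorithm finds a repair within a constant factor of the minimum, or the problem is $\NP$-hard to approximate within every constant factor. There is no restriction on recursion, arity, self-joins or constants. The dividing line is structural: the algorithm achieves a constant factor exactly when repairs can be confined to the constants of the missing tuples, and a fixed finite set of others, at a constant-factor loss. One algorithm handles all such queries, although it is undecidable whether a datalog program is among them. The lower bound cannot be raised to a logarithmic one, since some programs on the hard side have an $O(\log^* n)$-approximation.
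\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{batch missing answer repair problem} for a fixed query $Q$ takes a database instance $I$ and a finite set $A$ of tuples, and asks for a smallest set $\Delta$ of facts with $A \subseteq Q(I \cup \Delta)$. The facts in $\Delta$ are arbitrary and may use new constants. We denote the problem by $\BMA$ and measure its data complexity.

Comer and Tannen~\cite{ComerT26} studied the case of a single missing tuple. They showed that for every semi-positive datalog program, a repairable tuple has a repair of constant size, so that a minimum repair can be found in polynomial time. Their stated aim was to locate the boundary of tractability for missing answers, and they proposed the version with many tuples as future work. For positive datalog, this is the version in which a boundary appears. We determine where it lies for constant-factor approximation.

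\subparagraph*{View updates and database repairs.}
If $Q$ defines a view, then $\BMA$ asks to translate a group of view insertions into a smallest update of the source~\cite{DayalB82,CongFGLL12}. It is also a consistency problem: we must restore the constraint $\forall \tup{x}\,(A(\tup{x}) \to Q(\tup{x}))$ without modifying $A$. When $Q$ is conjunctive, this constraint is a tuple-generating dependency. The batch problem thus adds one guarded block of universal quantifiers to the single-tuple problem.

\subparagraph*{Shared insertions and recursion.}
Repairing the tuples one by one can be far from optimal, because a single fact may serve many of them. Recursion makes this sharing hard to control. An inserted fact can affect answers arbitrarily far away, an answer can depend on unboundedly many inserted facts, and similar programs can behave very differently. Consider the query ``some marked vertex is reachable from $x$.'' For directed paths, it has no constant-factor approximation unless $\mathbf{P}=\NP$. If a walk may also step backward, provided that it has never taken more backward than forward steps, then it has one (Examples~\ref{ex:paths} and~\ref{ex:counter}).

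\subparagraph*{Contributions.}
We associate with each query a parameter called its \emph{width}. Roughly, this is the largest number of tuples that can be repaired together by a bounded insertion in one place, although none of them is repaired by inserting facts about the others. Table~\ref{table:main} summarizes our classification (Theorems~\ref{thm:main} and~\ref{thm:local}). A repair is \emph{local} if it uses only the constants of $A$ and a fixed finite set of further constants.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Finite width} & \textbf{Infinite width} \\
\hline
Constant-factor approximation & randomized polynomial time & $\NP$-hard for every constant \\
\hline
Local repairs of size $O(\opt)$ & yes & no \\
\hline
\end{tabular}
\caption{The classification of $\BMA$ for homomorphism-closed queries with polynomial-time evaluation. These include all datalog programs without negation or inequalities.}
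\label{table:main}
\end{table}

The algorithm needs only the schema, the constants of $Q$ and a procedure for evaluating $Q$. It always returns a repair, and it does not need to know the width. Hence, unless $\NP \subseteq \mathbf{BPP}$, this one algorithm achieves a constant factor for every query in our class for which any efficient algorithm does. This is useful because finiteness of the width is undecidable for datalog (Proposition~\ref{prop:undecidable}). We also give a program of infinite width with an $O(\log^* n)$-approximation (Proposition~\ref{prop:logstar}), so the hard side need not inherit the logarithmic lower bound of set cover. We do not classify exact solvability, and we do not treat negation.

Most of the work goes into the upper bound. Finite width restricts only what an insertion in one place can do. We show that it implies an exchange theorem, reminiscent of the Steinitz lemma, for insertions in any number of places (Theorem~\ref{thm:exchange}). Random sampling then gives logarithmically many partial repairs of size $O(\opt)$, such that each tuple is an answer under half of them. Their union would lose a logarithmic factor. We avoid this loss by giving each tuple a private copy of a partially repaired database and discarding the copies that are redundant.

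\subparagraph*{Related work.}
The complexity of propagating view updates to the source has been studied for fragments of the relational algebra~\cite{BunemanKT02,CongFGLL12,MiaoCL18}, including insertions of groups of tuples~\cite{CongFGLL12}. The closest query-by-query classifications of approximability concern self-join-free conjunctive queries. Kimelfeld, Vondr\'ak and Woodruff~\cite{KimelfeldVW13} treat the deletion of many tuples from a view. Hu and Sintos~\cite{HuS24} treat smallest subinstances that preserve all answers, and separate constant-factor approximability from logarithmic hardness. In both problems a solution is chosen among the facts of the input, and there is no recursion. Missing answers under ontologies have been studied as a form of abduction~\cite{CalvaneseOSS13}.

A classification of comparable scope is the dichotomy of Amarilli and Ceylan~\cite{AmarilliC22} for probabilistic evaluation of homomorphism-closed queries over binary schemas. Their proof asks whether a query survives replacing an edge by a back-and-forth path, and our Lemma~\ref{lem:reflection} is a property of the same kind. The first phase of our algorithm is Clarkson's reweighting method~\cite{Clarkson95}, used for set cover by Br\"onnimann and Goodrich~\cite{BronnimannG95}. We twice use the symmetry argument behind the sampling lemma of G\"artner and Welzl~\cite{GartnerW01}.

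\section{Preliminaries}
\label{sec:prelim}

\subparagraph*{Basic notation and definitions.}
Let $\Dom$ be a countably infinite set of constants, and let $\Sigma$ be a finite schema of maximum arity $r \geq 1$. For $D \subseteq \Dom$, the set of all $\Sigma$-facts with constants in $D$ is $\Facts(D)$. An \emph{instance} is a finite subset of $\Facts(\Dom)$. A query $Q$ of arity $q$ maps each instance to a set of $q$-tuples, and $\Eval$ is the problem of deciding whether $\tup{a} \in Q(I)$. Where a set is expected, a tuple stands for the set of its entries.

\begin{definition}[Homomorphism-closed queries]
A query $Q$ is \emph{homomorphism-closed} if there is a finite set $\adom(Q)$ of constants such that $h(Q(I)) \subseteq Q(J)$ whenever $h\colon \Dom \to \Dom$ fixes $\adom(Q)$ pointwise and $h(I) \subseteq J$.
\end{definition}

Such queries are monotone. By \emph{datalog} we mean positive datalog, with constants and equalities allowed. Every datalog query is homomorphism-closed and can be evaluated in polynomial time~\cite{AbiteboulHV95}.

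From now on $Q$ is homomorphism-closed. Choose a constant $* \notin \adom(Q)$ and put $K = \adom(Q) \cup \{*\}$. A \emph{homomorphism} from $I$ to $J$ is a map $h\colon \Dom \to \Dom$ that fixes $K$ pointwise and satisfies $h(I) \subseteq J$. For a finite set $X$ of constants, and a finite family $N$ of such sets, write
\[
[X] = \Facts(X \cup K), \qquad \each{N} = \bigcup_{X \in N} [X].
\]
The map that fixes $X \cup K$ and sends all other constants to $*$ is a homomorphism from every instance to $[X]$. We call it the \emph{collapse onto $X$}. A \emph{cell} is a set of at most $\ell = \max(r,q)$ constants. For a cell $X$, the size of $[X]$ is at most
\[
\kappa = \sum_{R \in \Sigma} (\ell + |K|)^{\mathrm{arity}(R)}.
\]

A \emph{copy over $X$} of a list of instances, sets and tuples is obtained by applying to all of them one injective renaming, which fixes $X \cup K$ and replaces each other constant by a fresh one. A constant is \emph{fresh} if it occurs in no other object under discussion. The choice of fresh constants never matters, because $Q$ is invariant under permutations that fix $K$.

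\subparagraph*{Complexity definitions.}
A \emph{$c$-approximation} for a minimization problem is a polynomial-time algorithm that returns a feasible solution of at most $c$ times the minimum size. A \emph{randomized $c$-approximation} always runs in polynomial time and returns a feasible solution, and it meets the size bound with probability at least $3/4$. Our lower bound uses two known results. The first follows from the hardness factor $\ln d - O(\ln\ln d)$ of Chleb\'ik and Chleb\'ikov\'a, which builds on work of Trevisan~\cite{Trevisan01}.

\begin{theorem}[\cite{ChlebikC08}]
\label{thm:domset}
For every $c$ there is a $d$ such that minimum dominating set is $\NP$-hard to approximate within $c$ on graphs of maximum degree at most $d$.
\end{theorem}

\begin{lemma}[Sunflower lemma, \cite{ErdosR60}]
\label{lem:sunflower}
For all $q$ and $m$, every sufficiently large family of distinct sets of size at most $q$ has $m$ members whose pairwise intersections are all equal.
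\end{lemma}

\section{Formalizing the Batch Missing Answer Problem}
\label{sec:problem}

\begin{definition}[Batch repairs]
Let $I$ be an instance and $A$ a finite set of $q$-tuples. A \emph{repair} for $\langle I, A\rangle$ is a finite set $\Delta$ of facts with $A \subseteq Q(I \cup \Delta)$. It is \emph{local} if each of its constants belongs to $K$ or to a tuple of $A$. If a repair exists, we call $\langle I,A\rangle$ \emph{repairable} and write $\opt$ for the minimum size of a repair. The problem $\BMA$ is to find a repair of minimum size for a repairable input.
\end{definition}

The updates of~\cite{ComerT26} may also delete facts, but deletions never help a monotone query.

\begin{proposition}
\label{prop:basic}
An input $\langle I,A\rangle$ is repairable if and only if $\tup{a} \in Q([\tup{a}])$ for all $\tup{a} \in A$. In that case $\each{A}$ is a repair, and so is $\each{N}$ for some family $N$ of at most $\opt$ cells.
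\end{proposition}
\begin{proof}
If $\tup{a}$ is an answer on some instance, then collapsing onto $\tup{a}$ gives $\tup{a} \in Q([\tup{a}])$. If this holds for all $\tup{a} \in A$, then $\each{A}$ is a repair by monotonicity. For $N$, take the set of constants of each fact in a minimum repair.
\end{proof}

Thus repairability reduces to evaluation. The cost of a repair is governed by the following configurations.

\begin{definition}[Fans and width]
\label{def:fan}
A \emph{fan of size $m$} consists of an instance $J$, a cell $f$ and tuples $\tup{a}_1,\dots,\tup{a}_m$ such that, for every $i$,
\[
\tup{a}_i \in Q(J \cup [f])
\qquad\text{and}\qquad
\tup{a}_i \notin Q\Bigl(J \cup \Bigl[\,\bigcup_{j \neq i} \tup{a}_j\Bigr]\Bigr).
\]
The \emph{width} of $Q$ is the supremum of the sizes of its fans.
\end{definition}

Omitting tuples from a fan leaves a fan. Since $\tup{a}_i \in Q([\tup{a}_i])$, each tuple of a fan has a constant that occurs neither in $K$ nor in the other tuples.

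\begin{theorem}[Dichotomy]
\label{thm:main}
Let $Q$ be a homomorphism-closed query with $\Eval \in \mathbf{P}$.
\begin{enumerate}
\item If $Q$ has width at most $w$, where $w \geq 1$ is an integer, then $\BMA$ has a randomized $256\,\kappa\,(2^\ell w)^3$-approximation.
\item If $Q$ has infinite width, then $\BMA$ is $\NP$-hard to approximate within every constant factor.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:local}
A homomorphism-closed query has finite width if and only if there is a constant $c$ such that every repairable input has a local repair of size at most $c \cdot \opt$.
\end{theorem}

We prove Theorem~\ref{thm:main}(2) in Section~\ref{sec:hard}, Theorem~\ref{thm:local} in Section~\ref{sec:structure}, and Theorem~\ref{thm:main}(1) in Section~\ref{sec:algorithm}. In the instances that we exhibit in examples, the named constants are distinct and lie outside $K$.

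\begin{example}
\label{ex:paths}
Let $Q(x)$ say that a directed $E$-path, possibly empty, leads from $x$ to an element of $U$. The instance $\{E(a_i,u) \mid i \leq m\}$, the cell $\{u\}$ and the elements $a_1,\dots,a_m$ form a fan. So the width is infinite.

Next, let $L$ be a language of nonempty words over binary relation symbols, and let $Q(x,y)$ say that some directed walk from $x$ to $y$ spells a word of $L$. Suppose that $L$ has a word of length at least two, with first letter $E$. The same instance, the cell $\{u,b\}$ and the tuples $(a_i,b)$ then form a fan. If all words have length one, the tuples of any fan lie within $f \cup K$. Hence the width is finite exactly when all words of $L$ have length one.
\end{example}

\begin{example}
\label{ex:counter}
Consider walks that may traverse $E$-arcs in either direction. The \emph{height} of a walk is its number of forward steps minus its number of backward steps. A walk is \emph{admissible} if no prefix has negative height. Let $Q(x)$ say that an admissible walk leads from $x$ to an element of $U$. This is a datalog query:
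\begin{align*}
R(x,y) &\df E(x,y) & R(x,y) &\df R(x,z), R(z,y) \\
R(x,y) &\df E(x,z), E(y,z) & R(x,y) &\df E(x,u), R(u,v), E(y,v) \\
Q(x) &\df U(x) & Q(x) &\df R(x,y), U(y).
\end{align*}
Given a fan, follow an admissible walk from $a_i$ to $U$ in $J \cup [f]$ until it first meets $f \cup K$. This prefix lies in $J$. Since $a_i \notin Q(J \cup [\emptyset])$, it exists and ends in $f$. Suppose that the prefixes for $a_i$ and $a_j$, where $i \neq j$, end at the same vertex, and that the first is at least as high as the second. The first followed by the reverse of the second is then an admissible walk from $a_i$ to $a_j$. So $a_i \in Q(J \cup [\{a_j\}])$, which a fan forbids. The width is therefore at most $\ell = 2$.

Even here, repairing the tuples in turn can fail badly. Let $I$ be the directed path $a_1,\dots,a_n$, and let $A$ consist of its vertices. The single fact $U(a_n)$ is a repair. However, each $a_i$ is still missing after $[\{a_1\}],\dots,[\{a_{i-1}\}]$ have been inserted.
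\end{example}

\section{Hardness for Infinite Width}
\label{sec:hard}

We place a copy of one fixed fan on each closed neighborhood of a graph. A repair may link these copies in arbitrary ways, but the second condition of Definition~\ref{def:fan} prevents it from acting at a distance.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Given $c$, choose $d \geq 1$ by Theorem~\ref{thm:domset} for the factor $cr\kappa$, and put $m = d^2+1$. By Lemma~\ref{lem:sunflower}, there is a fan $(J,f,\tup{a}_1,\dots,\tup{a}_m)$ in which any two of the sets $\tup{a}_i \setminus K$ intersect in the same set $Y$. The sets $P_i = \tup{a}_i \setminus (Y \cup K)$ are pairwise disjoint.

Let $G$ be a graph of maximum degree at most $d$, and let $N_G[v]$ be the closed neighborhood of a vertex $v$. Greedily compute a coloring $\chi$ with colors $1,\dots,m$ in which distinct vertices at distance at most two have different colors. For each $v$, take a fresh set $P'_v$ and a bijection from $P_{\chi(v)}$ to $P'_v$. Let $\tup{b}_v$ be the result of applying this bijection to the entries of $\tup{a}_{\chi(v)}$ in $P_{\chi(v)}$.

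For each vertex $u$, define an injective renaming $\rho_u$ of the constants of the fan. It fixes $Y \cup K$, maps $P_{\chi(v)}$ to $P'_v$ by the chosen bijection for each $v \in N_G[u]$, and sends the remaining constants to fresh ones, which we call \emph{private to $u$}. A vertex $v$ \emph{owns} its private constants and those of $P'_v$. Put
\[
I = \bigcup_{u \in V(G)} \rho_u(J), \qquad A = \{\tup{b}_v \mid v \in V(G)\}.
\]
If $v \in N_G[u]$, then $\tup{b}_v = \rho_u(\tup{a}_{\chi(v)})$ is an answer on $\rho_u(J) \cup [\rho_u(f)]$. So a dominating set $D$ gives the repair $\bigcup_{u \in D} [\rho_u(f)]$, of size at most $\kappa|D|$.

Conversely, let $\Delta$ be a repair, and let $D$ be the set of vertices that own a constant of $\Delta$. Then $|D| \leq r|\Delta|$.

\begin{claim}
The set $D$ is dominating.
\end{claim}
\begin{proof}[Proof of claim]
Suppose that $N_G[v] \cap D = \emptyset$. Put $i = \chi(v)$ and $Z = \bigcup_{j \neq i} \tup{a}_j$, and note that $Y \subseteq Z$. The inverses of the maps $\rho_u$ with $u \in N_G[v]$ agree wherever they overlap. Let $h$ extend all of them and send every other constant to $*$. Then $h(\tup{b}_v) = \tup{a}_i$, and $h(\rho_u(J)) = J$ for $u \in N_G[v]$.

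No vertex other than $v$ within distance two of $v$ has color $i$. Hence a constant that $h$ maps outside $Z \cup K$ lies in $P'_v$ or is private to a vertex of $N_G[v]$. Such a constant occurs neither in $\Delta$ nor in any $\rho_u(J)$ with $u \notin N_G[v]$. Thus $h$ is a homomorphism from $I \cup \Delta$ to $J \cup [Z]$. It follows that $\tup{a}_i \in Q(J \cup [Z])$, contrary to the definition of a fan.
\end{proof}

Both translations take polynomial time. A $c$-approximation for $\BMA$ therefore gives a $cr\kappa$-approximation for dominating set on graphs of maximum degree at most $d$.
\end{proof}

\section{The Structure of Repairs for Finite Width}
\label{sec:structure}

In this section and the next, unless stated otherwise, $Q$ has width at most $w$, where $w \geq 1$. We put $\lambda = 2^\ell w$.

\subparagraph*{Patches and absorption.}
Inserting $[\tup{b}]$ may do more for other tuples than merely making $\tup{b}$ an answer. For this reason, the relation ``inserting $[\tup{a}]$ makes $\tup{b}$ an answer'' need not be transitive. We work with a transitive relation, obtained by comparing instances in all contexts.

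\begin{definition}[Patches]
A \emph{patch} is a pair $p = (M,X)$ of an instance and a cell. We write $J + p$ for the union of $J$ with a copy of $M$ over $X$. For a finite indexed family $\cP$ of patches, $J + \cP$ is the union of $J$ with one such copy for each member, using separate fresh constants.

The patch $p$ \emph{maps into} $J$ if some homomorphism from $M$ to $J$ fixes $X$ pointwise. The instance $J$ \emph{absorbs} $p$, written $J \models p$, if for every instance $\Gamma \supseteq J$ and every tuple $\tup{c}$,
\[
\tup{c} \in Q(\Gamma + p) \quad\Longrightarrow\quad \tup{c} \in Q(\Gamma).
\]
Here the fresh constants avoid $\Gamma$ and $\tup{c}$. We write $J \models \cP$ if $J$ absorbs every member of $\cP$.
\end{definition}

\begin{lemma}
\label{lem:absorb}
Absorption has the following properties.
\begin{enumerate}
\item[(a)] If $p = (M,X)$ maps into $J$, then $J \models p$. This applies whenever $J$ contains $M$, a copy of $M$ over $X$, or $[X]$.
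\item[(b)] If $J \models (M,X)$, $J \subseteq J'$ and $M' \subseteq M$, then $J' \models (M',X)$.
\item[(c)] If $J + \cP \models p$, $J \subseteq J'$ and $J' \models \cP$, then $J' \models p$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), map the fresh constants of $\Gamma + p$ by the given homomorphism and fix all others. This sends $\Gamma + p$ to $\Gamma$ and fixes $\tup{c}$. Part (b) follows from monotonicity. For (c), let $\Gamma \supseteq J'$ and $\tup{c} \in Q(\Gamma + p)$. Then $\tup{c} \in Q(\Gamma + \cP + p)$ by monotonicity, so $\tup{c} \in Q(\Gamma + \cP)$. Since $J' \models \cP$, we can remove the members of $\cP$ one at a time and obtain $\tup{c} \in Q(\Gamma)$.
\end{proof}

\subparagraph*{Reflection.}
Suppose that an insertion at $e$ produces an answer by acting through an instance $M$. The next lemma replaces it by an insertion at the far end of a mirror image of $M$.

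\begin{lemma}[Reflection]
\label{lem:reflection}
Let $\Gamma, M$ be instances, $X, e$ cells, and $\tup{c}$ a tuple. Suppose that every constant occurring both in $(\Gamma,\tup{c})$ and in $(M,e)$ belongs to $X \cup K$. Let $(M',X')$ be a copy of $(M,X)$ over $e$. Then
\[
\tup{c} \in Q(\Gamma \cup M \cup [e]) \quad\Longrightarrow\quad \tup{c} \in Q(\Gamma \cup M \cup M' \cup [X']).
\]
\end{lemma}
\begin{proof}
Take $w+1$ copies $(J_i,\tup{c}_i)$ of $(\Gamma \cup M, \tup{c})$ over $e$, and let $H = \bigcup_i J_i$. Every $\tup{c}_i$ belongs to $Q(H \cup [e])$. There is no fan of size $w+1$, so $\tup{c}_i \in Q(H \cup [\bigcup_{j \neq i} \tup{c}_j])$ for some $i$.

Extend $(M',X')$ to a copy $(\Gamma',M',X',\tup{c}')$ of $(\Gamma,M,X,\tup{c})$ over $e$. Mapping the $i$th copy to the original, and all the others to the primed copy, gives
\[
\tup{c} \in Q(\Gamma \cup M \cup M' \cup \Gamma' \cup [\tup{c}']).
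\]
A constant of $(\Gamma',\tup{c}')$ outside $X' \cup K$ is the copy of a constant that, by hypothesis, occurs in neither $M$ nor $e$. It is therefore fresh and does not occur in $M'$. Send all such constants to $*$. This fixes $\Gamma$, $M$, $M'$ and $\tup{c}$, and it maps $\Gamma' \cup [\tup{c}']$ into $[X']$.
\end{proof}

We use reflection to turn patches that do not absorb one another into tuples that do not repair one another. Each patch is detected in its own context $\Gamma_i$. We attach all these contexts to one instance, through links that transmit the effect of a patch but can be collapsed when the patch is already present.

\begin{lemma}[Separation]
\label{lem:separation}
Let $J$ be an instance and $f$ a cell. For $i \leq m$, let $M_i$ and $\Gamma_i \supseteq J$ be instances, $X_i$ and $e_i$ cells, and $\tup{c}_i$ a tuple. Put $p_i^- = (M_i,X_i)$ and $p_i^+ = (M_i \cup [e_i], X_i)$. Suppose that, for every $i$,
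\begin{enumerate}
\item[(i)] $J \cup [f] \models p_i^+$;
\item[(ii)] $p_i^-$ and all $p_j^+$ with $j \neq i$ map into $\Gamma_i$; and
\item[(iii)] $\tup{c}_i \in Q(\Gamma_i + p_i^+)$.
\end{enumerate}
Then there are an instance $H$, tuples $\tup{d}_1,\dots,\tup{d}_m \in Q(H \cup [f])$, and homomorphisms $h_i$ from $H$ to $\Gamma_i$ such that $h_i(\tup{d}_i) = \tup{c}_i$ and, for $j \neq i$,
\[
h_i(\tup{d}_j) \subseteq (X_j \cap e_j) \cup K
\qquad\text{and}\qquad
[X_j \cap e_j] \subseteq \Gamma_i.
\]
\end{lemma}
\begin{proof}
For each $i$ we build a \emph{block} in three steps, using new fresh constants each time.
\begin{itemize}
\item Let $(M_i',e_i')$ be a copy of $(M_i,e_i)$ over $X_i$.
\item Let $(M_i'',X_i'')$ be a copy of $(M_i',X_i)$ over $e_i'$.
\item Obtain $(\Gamma_i'',\tup{d}_i)$ from $(\Gamma_i,\tup{c}_i)$ by replacing each element of $X_i$ by its counterpart in $X_i''$, fixing $K$, and renaming all other constants freshly.
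\end{itemize}
Call the constants created in the first step \emph{inner}, and those created in the other two steps \emph{outer}. Since $X_i \cap e_i' = X_i \cap e_i$, every constant of $X_i''$, $\Gamma_i''$ or $\tup{d}_i$ is outer or belongs to $(X_i \cap e_i) \cup K$. Every constant of $M_i''$ is outer or belongs to $e_i' \cup K$. Put
\[
H_i = \Gamma_i'' \cup M_i'' \cup M_i', \qquad H = J \cup H_1 \cup \dots \cup H_m.
\]

We first show that $\tup{d}_i \in Q(H \cup [f])$. Condition (iii), after renaming, says that $\tup{d}_i \in Q(\Gamma_i'' \cup M_i'' \cup [e_i'])$. Apply Lemma~\ref{lem:reflection} with
\[
(\Gamma,M,X,e) = (\Gamma_i'',M_i'',X_i'',e_i').
\]
The constants of $(M_i',X_i)$ outside $e_i' \cup K$ occur neither in these objects nor in $\tup{d}_i$. So $(M_i',X_i)$ can serve as the copy of $(M_i'',X_i'')$ over $e_i'$, and we obtain $\tup{d}_i \in Q(H_i \cup [X_i])$. Apply the lemma again, now with
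\[
(\Gamma,M,X,e) = (\Gamma_i'' \cup M_i'',M_i',e_i',X_i).
\]
This replaces $[X_i]$ by a copy of $M_i' \cup [e_i']$ over $X_i$, so $\tup{d}_i \in Q(H_i + p_i^+)$. Monotonicity and (i) give $\tup{d}_i \in Q(H \cup [f])$.

We now define $h_i$. It fixes every constant that is not inner or outer for any block. In particular it fixes $J$, $K$ and all the $X_j$, and we may define it on each block separately.

On block $i$, use a map of $p_i^-$ into $\Gamma_i$ to send $M_i'$ to $\Gamma_i$. Send each constant of $(M_i'',X_i'')$ to the image of its counterpart in $(M_i',X_i)$. This maps $M_i''$ to $\Gamma_i$ and returns each element of $X_i''$ to its counterpart in $X_i$. It therefore extends to the map that takes $(\Gamma_i'',\tup{d}_i)$ back to $(\Gamma_i,\tup{c}_i)$.

On a block $j \neq i$, use a map of $p_j^+$ into $\Gamma_i$ to send $M_j' \cup [e_j']$ to $\Gamma_i$, and send all outer constants to $*$. Each fact of $M_j'' \cup \Gamma_j''$ then has the same image as a fact of $[e_j']$, so this image lies in $\Gamma_i$. Also $h_i(\tup{d}_j) \subseteq (X_j \cap e_j) \cup K$. Finally, $[X_j \cap e_j]$ is contained in $[e_j']$ and is fixed by $h_i$, so it is contained in $\Gamma_i$.
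\end{proof}

In a fan, a tuple must remain missing even when we insert facts that mix constants from several other tuples. Our first application shows that this requirement can be dropped at a small cost.

\begin{lemma}
\label{lem:separate}
Let $f$ be a cell and $\tup{a}_1,\dots,\tup{a}_m \in Q(J \cup [f])$. If $\tup{a}_i \notin Q(J \cup \bigcup_{j \neq i} [\tup{a}_j])$ for every $i$, then $m \leq \lambda$.
\end{lemma}
\begin{proof}
Otherwise, some $w+1$ of the tuples have the same intersection $Y$ with $f$. Discard the rest; the hypotheses still hold. Apply Lemma~\ref{lem:separation} with
\[
M_i = J, \quad X_i = \tup{a}_i, \quad e_i = f, \quad \tup{c}_i = \tup{a}_i, \quad \Gamma_i = J \cup \bigcup_{j \neq i} [\tup{a}_j].
\]
Condition (i) holds by Lemma~\ref{lem:absorb}(a). For (ii), use the identity for $p_i^-$ and the collapse onto $\tup{a}_j$ for $p_j^+$. Condition (iii) holds because $\tup{a}_i \in Q(J \cup [f])$.

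As $w+1 \geq 2$, we have $[Y] \subseteq \Gamma_i$. Hence $h_i$ maps $H \cup [\bigcup_{j \neq i} \tup{d}_j]$ to $\Gamma_i$. Since $\tup{a}_i \notin Q(\Gamma_i)$, the tuple $\tup{d}_i$ is not an answer on the former instance. Thus $(H,f,\tup{d}_1,\dots,\tup{d}_{w+1})$ is a fan, a contradiction.
\end{proof}

\subparagraph*{Exchange.}
For an instance $I$, an \emph{$I$-patch} is a patch of the form $(I \cup \each{N'}, X)$, where $N'$ is any finite family of cells. In the next theorem, each patch may have its own family $N'$, of any size.

\begin{theorem}[Exchange]
\label{thm:exchange}
Let $\cP$ be a finite family of $I$-patches, and let $N$ be a family of $k$ cells with $I \cup \each{N} \models \cP$. Then $I + \cB \models \cP$ for some subfamily $\cB$ of $\cP$ with at most $\lambda k$ members.
\end{theorem}
\begin{proof}
We first exchange a single cell.

\begin{claim}
\label{claim:one-cell}
If $J \supseteq I$, $f$ is a cell and $J \cup [f] \models \cP$, then $J + \cB \models \cP$ for some subfamily $\cB$ with at most $\lambda$ members.
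\end{claim}
\begin{proof}[Proof of claim]
We have $J + \cP \models \cP$. Let $\cB = (p_1,\dots,p_m)$ be a minimal subfamily with $J + \cB \models \cP$, and let $J_i = J + (p_j)_{j \neq i}$. Then $J_i \not\models p_i$. Otherwise $J_i \models \cB$, and Lemma~\ref{lem:absorb}(c) would give $J_i \models \cP$, contrary to minimality.

Write $p_i = (I \cup \each{N_i}, X_i)$. Since $I \subseteq J_i$, the patch $(I,X_i)$ is absorbed by $J_i$. Add the sets $[e]$ with $e \in N_i$ to this patch one at a time, and stop when absorption first fails. We obtain $M_i$ and $e_i$ with $M_i \cup [e_i] \subseteq I \cup \each{N_i}$ such that
\[
J_i \models p_i^- = (M_i,X_i)
\qquad\text{and}\qquad
J_i \not\models p_i^+ = (M_i \cup [e_i], X_i).
\]
Choose $\Lambda_i \supseteq J_i$ and $\tup{c}_i$ witnessing this failure, so that $\tup{c}_i \in Q(\Lambda_i + p_i^+)$ and $\tup{c}_i \notin Q(\Lambda_i)$. Put $\Gamma_i = \Lambda_i + p_i^-$. Since $J_i \models p_i^-$, we still have $\tup{c}_i \notin Q(\Gamma_i)$.

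Lemma~\ref{lem:separation} applies. Condition (i) follows from $J \cup [f] \models p_i$ and Lemma~\ref{lem:absorb}(b). Condition (ii) holds because $\Gamma_i$ contains copies of $p_i^-$ and of all $p_j$ with $j \neq i$. Condition (iii) holds by monotonicity. The resulting $h_i$ maps $H \cup \bigcup_{j \neq i}[\tup{d}_j]$ to $\Gamma_i$, and it maps $\tup{d}_i$ to $\tup{c}_i$. Hence $\tup{d}_i \notin Q(H \cup \bigcup_{j \neq i}[\tup{d}_j])$, whereas $\tup{d}_i \in Q(H \cup [f])$. By Lemma~\ref{lem:separate}, $m \leq \lambda$.
\end{proof}

Let $N = (f_1,\dots,f_k)$. We construct subfamilies $\cB_t$ of size at most $\lambda t$, for $0 \leq t \leq k$, such that
\[
(I \cup [f_{t+1}] \cup \dots \cup [f_k]) + \cB_t \models \cP.
\]
Start with $\cB_0 = \emptyset$. Given $\cB_t$ with $t<k$, apply Claim~\ref{claim:one-cell} to $J = (I \cup [f_{t+2}] \cup \dots \cup [f_k]) + \cB_t$ and $f = f_{t+1}$. Add the resulting subfamily to $\cB_t$ to obtain $\cB_{t+1}$. If a member is chosen twice, one copy suffices by Lemma~\ref{lem:absorb}(a) and (c). The subfamily $\cB_k$ is as required.
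\end{proof}

\begin{corollary}
\label{cor:basis}
Let $\langle I,A\rangle$ be repairable. Every finite indexed family $A'$ of tuples from $A$ has a subfamily $B$ with at most $\lambda \cdot \opt$ members such that all tuples of $A'$ belong to $Q(I \cup \each{B})$.
\end{corollary}
\begin{proof}
Take $N$ from Proposition~\ref{prop:basic}, and put $p_{\tup{a}} = (I \cup \each{N}, \tup{a})$ for $\tup{a}$ in $A'$. The instance $I \cup \each{N}$ absorbs these patches. By Theorem~\ref{thm:exchange}, so does $I + (p_{\tup{b}})_{\tup{b} \in B}$ for a subfamily $B$ of the stated size. By Lemma~\ref{lem:absorb}(a) and (c), so does $I \cup \each{B}$. Since $\each{N}$ is a repair, each $\tup{a}$ is an answer on $(I \cup \each{B}) + p_{\tup{a}}$. It is therefore an answer on $I \cup \each{B}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If the width is finite, Corollary~\ref{cor:basis} with $A' = A$ gives a local repair of size at most $\kappa\lambda \cdot \opt$. For the converse, consider any homomorphism-closed query and a fan $(J,f,\tup{a}_1,\dots,\tup{a}_m)$. The input $\langle J, \{\tup{a}_1,\dots,\tup{a}_m\}\rangle$ has $\opt \leq \kappa$. No repair is contained in $[\bigcup_{j \neq i} \tup{a}_j]$. So a local repair uses, for each $i$, a constant that occurs in $\tup{a}_i$ and in no other tuple. Its size is at least $m/r$, which is unbounded if the width is infinite.
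\end{proof}

\section{The Approximation Algorithm}
\label{sec:algorithm}

Corollary~\ref{cor:basis} shows that $\each{B}$ is a repair for some $B \subseteq A$ of size $O(\opt)$. It does not tell us how to find $B$: its proof starts from a minimum repair, and absorption quantifies over all contexts. The following algorithm only evaluates $Q$. Absorption appears in its analysis alone.

\subparagraph*{The algorithm.}
Let $\langle I,A\rangle$ be repairable. If $A \subseteq Q(I)$, return $\emptyset$. Otherwise put $n = |A|$ and $T = 4\lceil \log_2 (4n) \rceil$, and record $A$ as a candidate. For each $s = 1,\dots,n$, run the following two phases.

\begin{enumerate}
\item \emph{Sampling.} Give each tuple of $A$ weight $1$. For $t = 1,\dots,T$, draw a family $N_t$ of $s$ tuples independently from $A$, with probabilities proportional to the weights, and then double the weight of every tuple outside $Q(I \cup \each{N_t})$. Afterwards, put
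\[
L_{\tup{a}} = \{t \leq T \mid \tup{a} \in Q(I \cup \each{N_t})\},
\qquad
p_{\tup{a},t} = (I \cup \each{N_t}, \tup{a}).
\]
If $|L_{\tup{a}}| < T/2$ for some $\tup{a} \in A$, skip the second phase for this $s$.

\item \emph{Pruning.} Arrange each $L_{\tup{a}}$ in a cycle, and let a pointer $t(\tup{a})$ start at any of its elements. Repeat the following for $nT+1$ rounds. Compute an inclusion-minimal $B \subseteq A$ such that
\begin{equation}
\label{eq:prune}
A \subseteq Q\bigl(I + (p_{\tup{b},t(\tup{b})})_{\tup{b} \in B}\bigr).
\end{equation}
Record $B$ as a candidate, and advance the pointer of every $\tup{b} \in B$ by one step.
\end{enumerate}
Finally, return $\each{B}$ for a smallest candidate $B$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The set $B = A$ satisfies \eqref{eq:prune}, because $t(\tup{a}) \in L_{\tup{a}}$. The condition is monotone in $B$, so one pass of attempted removals finds a minimal set. All instances involved have polynomial size, and the algorithm runs in polynomial time. The instance $I \cup \each{B}$ absorbs the patches in \eqref{eq:prune}, so every candidate yields a repair.

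It remains to bound the size. Let $k = \opt \geq 1$ and $s = 8\lambda k$. If $s > n$, the candidate $A$ is already small enough. Otherwise, consider the iteration for this $s$.

\begin{claim}
\label{claim:sampling}
With probability at least $3/4$, we have $|L_{\tup{a}}| \geq T/2$ for all $\tup{a} \in A$.
\end{claim}
\begin{proof}[Proof of claim]
Draw $\tup{a}_0,\dots,\tup{a}_s$ independently from any distribution on $A$. By Corollary~\ref{cor:basis}, at most $\lambda k$ indices $i$ satisfy $\tup{a}_i \notin Q(I \cup \bigcup_{j \neq i}[\tup{a}_j])$. By symmetry, $0$ is such an index with probability at most $\lambda k/(s+1) < 1/8$. Hence, conditioned on the earlier steps, each sampling step multiplies the total weight by at most $9/8$ in expectation. The expected final weight is at most $n(9/8)^T$.

A tuple with $|L_{\tup{a}}| < T/2$ has final weight greater than $2^{T/2}$. Since $(9/(8\sqrt{2}))^4 < 1/2$, Markov's inequality bounds the probability that such a tuple exists by $n\,2^{-T/4} \leq 1/4$.
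\end{proof}

Fix $N_1,\dots,N_T$ for which this event holds. The rest of the argument is deterministic. Put $z = 8\lambda$, and for $\tau \in \{1,\dots,T\}^z$ let
\[
I_\tau = I \cup \each{N_{\tau_1}} \cup \dots \cup \each{N_{\tau_z}}.
\]
This instance has the form $I \cup \each{N}$ for a family $N$ of $zs$ cells. Call $t \leq T$ \emph{good for $\tup{a}$} if $I_\tau \models p_{\tup{a},t}$ for at least half of all $\tau$, and \emph{bad for $\tup{a}$} otherwise.

\begin{claim}
\label{claim:many-good}
For every $\tup{a} \in A$, at least half of the elements of $L_{\tup{a}}$ are good for $\tup{a}$.
\end{claim}
\begin{proof}[Proof of claim]
Consider any indices $t_0,\dots,t_z \leq T$. The instance $I \cup [\tup{a}]$ absorbs all the $I$-patches $p_{\tup{a},t_i}$. Theorem~\ref{thm:exchange}, applied to the single cell $\tup{a}$, gives a subfamily $\cB$ of at most $\lambda$ of them such that $I + \cB$ absorbs them all. If the $i$th patch is not chosen for $\cB$, then $I \cup \bigcup_{j \neq i} \each{N_{t_j}}$ absorbs $\cB$ by Lemma~\ref{lem:absorb}(a). It then absorbs $p_{\tup{a},t_i}$ by Lemma~\ref{lem:absorb}(c).

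By symmetry, for independent uniform $t$ and $\tau$, the probability that $I_\tau \not\models p_{\tup{a},t}$ is at most $\lambda/(z+1) < 1/8$. So fewer than $T/4$ indices are bad for $\tup{a}$, while $|L_{\tup{a}}| \geq T/2$.
\end{proof}

\begin{claim}
\label{claim:few-good}
In every round of pruning, $t(\tup{b})$ is good for $\tup{b}$ for at most $2\lambda zs$ tuples $\tup{b} \in B$.
\end{claim}
\begin{proof}[Proof of claim]
Otherwise, by averaging, one instance $I_\tau$ absorbs the current patches of more than $\lambda zs$ tuples of $B$. By Theorem~\ref{thm:exchange}, these patches are all absorbed by $I + \cB$ for a proper subfamily $\cB$. Choose a tuple $\tup{b}$ among them whose patch is omitted from $\cB$. By Lemma~\ref{lem:absorb}(b), its patch is absorbed by $I$ together with the current patches of $B \setminus \{\tup{b}\}$. Then $B \setminus \{\tup{b}\}$ satisfies \eqref{eq:prune}, contrary to minimality.
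\end{proof}

Score $+1$ whenever a pointer leaves a bad index, and $-1$ whenever it leaves a good one. By Claim~\ref{claim:many-good}, a full turn of a pointer scores at most $0$. An incomplete turn scores at most $T$, so the total score is at most $nT$. By Claim~\ref{claim:few-good}, a round with $|B| > 4\lambda zs$ scores at least $1$. There are $nT+1$ rounds, so one of them has
\[
|B| \leq 4\lambda zs = 256\,\lambda^3 k.
\]
The returned repair has size at most $256\,\kappa\lambda^3 \cdot \opt$.
\end{proof}

\section{Limits of the Classification}
\label{sec:limits}

We first show that finiteness of the width cannot be tested. The proof uses Shmueli's encoding of context-free grammars in datalog~\cite{Shmueli93}.

\begin{proposition}
\label{prop:undecidable}
It is undecidable whether a given datalog program has finite width.
\end{proposition}
\begin{proof}
Given context-free grammars for languages $L_1,L_2 \subseteq \{0,1\}^+$, it is undecidable whether $L_1 \subseteq L_2$~\cite{BarHillelPS61}. Let $Q_i(x)$ say that there are $y,z$ with $\mathit{Src}(x,y)$ and $\mathit{Tgt}(x,z)$, and a walk from $y$ to $z$ through facts $E_0(x,\cdot,\cdot)$ and $E_1(x,\cdot,\cdot)$ that spells a word of $L_i$. To express $Q_i$ in datalog, eliminate empty productions and turn each remaining production into a chain rule with $x$ as an extra argument. Define
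\[
Q(x) \df Q_2(x), \qquad Q(x) \df Q_1(x), F(x,y), U(y).
\]
If $L_1 \subseteq L_2$, then $Q = Q_2$, and whether $a$ is an answer depends only on the facts containing $a$. All elements $a_i$ of a fan then lie in $f$, so the width is finite.

Otherwise, take a word in $L_1 \setminus L_2$. For $i \leq m$, let $J$ contain $F(a_i,u)$ and a path on fresh constants that spells this word, with first argument $a_i$ and with its ends marked by $\mathit{Src}$ and $\mathit{Tgt}$. Inserting $[\{u\}]$ makes every $a_i$ an answer. Inserting facts that contain neither $a_i$ nor $u$ leaves $a_i$ missing. Hence there are fans of every size.
\end{proof}

Next we show that infinite width is compatible with a very slowly growing approximation ratio. The reason is that large fans may require enormous instances.

\begin{proposition}
\label{prop:logstar}
There is a datalog query $Q$ of infinite width for which $\BMA$ has a deterministic $O(\log^* n)$-approximation, where $n$ is the size of the input.
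\end{proposition}
\begin{proof}
Use a unary symbol $U$, ternary symbols $\mathit{Src}$ and $\mathit{Tgt}$, and a $4$-ary symbol $E$. Each pair $(u,v)$ determines a digraph $G_{uv}$, with an arc $(y,z)$ for each fact $E(u,v,y,z)$. A \emph{ruler} of $(u,v)$ is a tuple $(u,v,y,z)$ such that $G_{uv}$ has a nonempty walk from $y$ to $z$. Its \emph{lengths} are the lengths of these walks. It is \emph{marked} if $\mathit{Src}(u,v,y)$ and $\mathit{Tgt}(u,v,z)$ hold. A pair is \emph{ambiguous} if one of its rulers has two different lengths. A constant is \emph{terminal} if it belongs to $U$ or to an ambiguous pair.

Let $t_1 = 1$ and $t_{j+1} = 2^{t_j}$. Join $u$ and $v$ by an undirected \emph{$j$-edge} if $(u,v)$ has a marked ruler of length $t_j$. Let $Q(x)$ say that, for some $j$, a possibly empty path of $j$-edges leads from $x$ to a terminal.

\emph{Definability.} Datalog can express that two rulers have a common length, by following two walks in lockstep. Call such rulers \emph{matched}. Within a pair $(u,v)$, write a ruler simply as $(y,z)$. The pair is ambiguous exactly when there are matched rulers $(y,z)$ and $(y,z')$ such that $(z',z)$ is also a ruler. So terminals are definable.

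Define a relation $\mathit{Exp}$ between rulers of the same pair as follows. It relates every arc to every ruler of length two. It also relates $(y,z)$ to $(y',z')$ whenever it relates $(y,z_0)$ to $(y',z_0')$, there is an arc $(z_0,z)$, and $(y',z_0')$ is matched with $(z_0',z')$. In an unambiguous pair, $\mathit{Exp}$ relates a ruler of length $a$ to exactly those of length $2^a$. Call a ruler \emph{special} if it is reachable from an arc by zero or more $\mathit{Exp}$-steps. In an unambiguous pair, the special rulers are exactly those whose length is some $t_j$, since a walk of length $t_j$ has prefixes of all lengths $t_1,\dots,t_j$.

The program searches for a path from $x$ to a terminal in which each edge carries a special marked ruler and consecutive rulers are matched. Cut any path at its first terminal. Every remaining edge has a non-terminal endpoint, so its pair is unambiguous. On such paths, the condition checked by the program says precisely that all edges are $j$-edges for a single $j$. Thus the program defines $Q$.

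\emph{Infinite width.} For $j \leq m$, let $G_{a_j u}$ be a directed path of length $t_j$ on fresh constants, with its two ends marked. Inserting $[\{u\}]$ makes $u$ terminal and every $a_j$ an answer. After inserting facts that contain neither $a_j$ nor $u$, both constants are still non-terminal. The only edge at $a_j$ is its $j$-edge to $u$, and $u$ has no other $j$-edge. So $a_j$ is still missing, and we have a fan of size $m$.

\emph{Approximation.} Process $A$ in any order, and insert $U(a)$ whenever $a$ is still missing. Let $\Delta$ be a minimum repair and $Z$ its set of constants, so that $|Z| \leq 4 \cdot \opt$. For an element $a$ at which we insert, take a path of $j$-edges in $I \cup \Delta$ from $a$ to a terminal, cut at its first terminal. Whether a constant is terminal, and which edges meet it, depend only on the facts containing it. Since $a \notin Q(I)$, the path meets $Z$. Up to its first vertex $z \in Z$, it is a path of $j$-edges in $I$ whose pairs are unambiguous.

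The digraph of an unambiguous pair is acyclic. Hence $t_j \leq n$ if this initial path is nonempty, and if it is empty we may take $j = 1$. Assign $(z,j)$ to $a$. Two insertions cannot receive the same pair, because the earlier one would already have made the later element an answer. There are $O(\log^* n)$ indices $j$ with $t_j \leq n$, so we insert $O(\opt \cdot \log^* n)$ facts.
\end{proof}

\section{Concluding Remarks and Future Work}
\label{sec:conclusion}

For a single missing tuple, Comer and Tannen trace tractability to the existence of constant-sized repairs. For many tuples, the corresponding property is the existence of local repairs of size $O(\opt)$. Assuming $\NP \not\subseteq \mathbf{BPP}$, it characterizes randomized constant-factor approximability for all positive datalog programs, and for all homomorphism-closed queries with polynomial-time evaluation.

Several questions remain. Our algorithm uses randomness only in its first phase, and we do not know whether that phase can be made deterministic. We have not determined which queries of finite width admit exact polynomial-time algorithms, or for which recursive fragments of datalog finiteness of the width is decidable. Finally, both halves of the dichotomy rely on identifying constants, which inequalities and negated atoms can detect. An extension to semi-positive datalog would therefore need a different argument.

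\end{document}
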